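# Sharp Wald–Wolfowitz Bounds for Binary Sequential Tests with Online Usage-Constrained Sensor Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one sensor, the sequential probability ratio test minimizes the expected sample size under both hypotheses at once. This property is lost when sensors are selected online. This work determines how much of it survives, for randomized infinite-horizon tests with conditionally independent samples and with no relaxation of the error constraints.

For two simple hypotheses, we first show that the attainable sensor usages are described exactly by a covering linear program. We then ask for one test that is within factors $r_0$ and $r_1$ of the two optimal expected sample sizes and uses at most $\rho$ times the average usage budgets. Such a test exists in every instance if and only if $1/r_0+1/r_1\le1$ and $\rho\ge2$. With $\rho=2$, both factors improve to $1+\gamma$ if the log-likelihood ratios are bounded by $\gamma$. Again with $\rho=2$, if one informative sensor is unconstrained, the excess is only logarithmic in the optimal sample size, whatever the other sensors are. We find the sharp coefficient of the logarithm when that sensor has finite divergences.

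Finally, for $M\ge3$ hypotheses with a common error level $\alpha<1/2$ and no usage constraints, the best universal factor has order $M+\log\frac1{1-2\alpha}$. At $\alpha=1/2$ it is infinite.

**Index Terms.** Sequential hypothesis test, online sensor selection, sensor usages, Wald–Wolfowitz theorem, comparison of experiments.

## I. Introduction

The theorem of Wald and Wolfowitz [1] states that the sequential probability ratio test (SPRT) is the fastest test with its error probabilities under the null hypothesis and under the alternative. A designer therefore needs no prior, and never has to trade speed under one hypothesis for speed under the other.

The situation changes when a fusion center chooses one of several sensors at each time. A sensor that confirms one hypothesis quickly may be slow to confirm the other, so the best selection strategy depends on the unknown truth. Li, Li, Wang and Liu [2] studied this problem with constraints on the average usage of each sensor. They fixed a prior and minimized the prior-weighted sample size. Given suitable Lagrange multipliers, their optimal test is an SPRT with a selection rule obtained by dynamic programming. This leaves open how close a single test can come to both of the optima that could be reached if only one hypothesis mattered.

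The existing answers are asymptotic. For fixed regular sensors without usage constraints, Chernoff's procedure [3] is first-order optimal under every hypothesis as the error probabilities vanish. Keener [4] developed a second-order theory, and [5], [6] extended the first-order theory. Recently, [7] showed that two information sources asymptotically suffice for a binary test. Without sensor selection, Lorden [8] obtained asymptotically near-optimal tests for several hypotheses. The remainders in these results depend on the distributions of the sensors. Distribution-free comparisons between adaptive and nonadaptive designs are known for fixed sample size [9], where the present question does not arise.

In this work we give non-asymptotic answers that hold for arbitrary sensors. The contributions are as follows.

- We characterize all attainable usages under two hypotheses by a covering linear program (Theorem 1). The program has no Bellman equation and no flow constraints.
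- We find all factors by which one test can be guaranteed to approximate both optima (Theorem 2). Without usage constraints, the best common factor is exactly 2. With usage constraints, doubling the budgets is sufficient, and no smaller enlargement guarantees any finite factor.
- With doubled budgets, the factor is $1+\gamma$ when the log-likelihood ratios (LLRs) are bounded by $\gamma$ (Theorem 3). If one informative sensor is unconstrained, the loss is additive and logarithmic, with constants that depend on that sensor alone (Theorem 4). The leading coefficient is sharp (Proposition 1).
- For three or more hypotheses, without usage constraints and at a common error level $\alpha\le 1/2$, we determine the order of the best universal factor (Theorem 5).

The number 2 is a natural guess, since one can alternate between the two specialized tests. However, accepting the first decision can nearly double the error probabilities. Repetition repairs this cheaply when the errors are small, but it costs additional samples. Theorem 5 shows that with three hypotheses no repair has bounded cost at all error levels. For two hypotheses we instead cut and join solutions of the covering program.

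The method builds on several known ideas. The identity in Lemma 2 is a form of the potential picture for martingale embeddings [10], [11]. Occupation-measure programs are standard for constrained Markov decision processes [12], and a linear program for single-sensor sequential tests appears in [13]. The experiments attainable by sequential sampling from one source are compared in [14]. Our construction of a test from a cover uses Blackwell's theorem for dichotomies [15], [16].

Section II formulates the problem. Section III derives the covering program, and Section IV uses it to construct tests. Section V gives the matching examples. Section VI treats more than two hypotheses, and Section VII concludes.

## II. Problem Formulation

There are $K$ sensors and two hypotheses $\mathcal H_0,\mathcal H_1$. Under $\mathcal H_i$, a sample of sensor $\ell$ has density $f_i^\ell$ with respect to a $\sigma$-finite measure on a standard Borel space. Given the hypothesis and the selected sensor, the sample is independent of the past. No moment condition is imposed, and the two densities may have different supports. Logarithms are natural unless a base is shown.

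A test $\Delta$ has three parts.

1. *Selection strategy.* The sensor $\delta_t$ is chosen from the first $t-1$ samples.
2. *Stopping rule.* The sample size $\mathsf T\ge0$ is a stopping time that is almost surely finite under each hypothesis.
3. *Decision function.* A decision $D\in\{0,1\}$ is made at time $\mathsf T$.

All three parts may depend on a random seed that is independent of the hypothesis. This enlarges the class in [2], where the rules are deterministic. The usages and expected sample sizes are
$$
N_i^\ell(\Delta)\triangleq\mathbb E_i\sum_{t=1}^{\mathsf T}\mathbb 1_{\{\delta_t=\ell\}},\qquad T_i(\Delta)\triangleq\mathbb E_i\mathsf T=\sum_\ell N_i^\ell(\Delta).
$$

Fix $\alpha,\beta\ge0$ with $\alpha+\beta<1$. A test is called *reliable* if
$$
\mathbb P_0(D=1)\le\alpha,\qquad \mathbb P_1(D=0)\le\beta .
$$
Fix also a prior $\pi_0,\pi_1>0$, a set $\Omega$ of constrained sensors, and finite budgets $B^\ell$ for $\ell\in\Omega$. For $\rho>0$, define
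$$
\mathbf C_\rho\triangleq\big\{\Delta\text{ reliable}:\ \pi_0N_0^\ell(\Delta)+\pi_1N_1^\ell(\Delta)\le\rho B^\ell,\ \ \ell\in\Omega\big\}.
$$
If $\Omega=\emptyset$, this class depends on neither $\rho$ nor the prior. The infinite-horizon problem of [2] is
$$
\min_{\Delta\in\mathbf C_1}\ \pi_0T_0(\Delta)+\pi_1T_1(\Delta).\tag{P1}
$$
Our benchmarks are the two separate optima
$$
T_i^\star\triangleq\inf_{\Delta\in\mathbf C_1}T_i(\Delta),\qquad i=0,1 .
$$
An *instance* is a choice of sensors, error levels, prior and budgets for which both benchmarks are finite. They are positive, because a reliable test takes at least one sample with probability at least $1-\alpha-\beta$. Our goal is one test that is close to both $T_0^\star$ and $T_1^\star$.

## III. A Covering Program for the Attainable Usages

### A. The Gain of One Sample

Give weights $a,b\ge0$ to $\mathcal H_0,\mathcal H_1$. One sample of sensor $\ell$ lowers the smallest weighted error by
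$$
G_\ell(a,b)\triangleq\min\{a,b\}-\int\min\{af_0^\ell,\,bf_1^\ell\}.\tag{1}
$$
This function is nonnegative, continuous and homogeneous of degree one. The value $V_\ell\triangleq G_\ell(1,1)$ is the total variation distance between the two densities. Let $\mathcal D_0^\ell$ and $\mathcal D_1^\ell$ denote the Kullback–Leibler divergences $\mathrm{KL}(f_0^\ell\|f_1^\ell)$ and $\mathrm{KL}(f_1^\ell\|f_0^\ell)$.

**Lemma 1.** *The gain has the following properties.*

*(a) Lowering the larger argument, but not below the smaller one, does not decrease $G_\ell$. In particular, $G_\ell(a,b)\le V_\ell\min\{a,b\}$.*

*(b) If $|\log(f_1^\ell/f_0^\ell)|\le\gamma$, then $G_\ell(a,b)=0$ whenever $b\ge e^\gamma a$ or $a\ge e^\gamma b$.*

*(c) We have $\int_{\mathbb R}G_\ell(1,e^v)\,dv=\mathcal D_0^\ell$ and $\int_{\mathbb R}G_\ell(e^v,1)\,dv=\mathcal D_1^\ell$.*

*(d) For $0<p<1$, with $H_p^\ell\triangleq1-\int(f_0^\ell)^p(f_1^\ell)^{1-p}$,*
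$$
p(1-p)\int_0^\infty G_\ell(ya,b)\,y^{-1-p}\,dy=a^pb^{1-p}H_p^\ell .
$$

*Proof.* See Appendix. ∎

The decision of a test with errors exactly $(\alpha,\beta)$ has laws $Q_0=(1-\alpha,\alpha)$ and $Q_1=(\beta,1-\beta)$. Its gain at the weights $(y,1)$ is
$$
\begin{aligned}
h(y)&\triangleq\min\{y,1\}-\min\{y(1-\alpha),\beta\}-\min\{y\alpha,1-\beta\}\\
&=\big[\min\{y,1\}-y\alpha-\beta\big]^+ .
\end{aligned}\tag{2}
$$

Let $m=(m_1,\dots,m_K)$ be a family of measures on $[0,\infty)^2$. We say that $m$ *covers* a set $J\subset(0,\infty)$ if
$$
\sum_\ell\int G_\ell(ya,b)\,m_\ell(da,db)\ge h(y)\qquad\text{for all }y\in J.\tag{3}
$$
It is a *cover* if it covers $(0,\infty)$. Its usages are
$$
U_0^\ell(m)\triangleq\int a\,dm_\ell,\qquad U_1^\ell(m)\triangleq\int b\,dm_\ell .
$$
By homogeneity, mass at $(a,b)\ne(0,0)$ can be multiplied by $a+b$ and moved to the segment $\{a+b=1\}$ without changing (3) or the usages. Hence a cover with finite usages may be taken to consist of finite measures on that segment.

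### B. From Tests to Covers

**Lemma 2.** *Every reliable test $\Delta$ yields a cover $m$ with $U_i^\ell(m)=N_i^\ell(\Delta)$ for all $i$ and $\ell$. These usages may be infinite.*

*Proof.* Let $\mathcal F_t$ be generated by the seed and the first $\min\{t,\mathsf T\}$ samples. Put $\mathbb P=(\mathbb P_0+\mathbb P_1)/2$, and let $a_t,b_t$ be the densities of $\mathbb P_0,\mathbb P_1$ with respect to $\mathbb P$ on $\mathcal F_t$. Define
$$
m_\ell(\cdot)\triangleq\sum_{t\ge0}\mathbb P\big(\mathsf T>t,\ \delta_{t+1}=\ell,\ (a_t,b_t)\in\cdot\,\big).
$$
The event $\{\mathsf T>t,\ \delta_{t+1}=\ell\}$ lies in $\mathcal F_t$, so $U_i^\ell(m)=N_i^\ell(\Delta)$.

Fix $y>0$ and put $e_t\triangleq\mathbb E\min\{ya_t,b_t\}$. Then $e_0=\min\{y,1\}$. On the event above, the history and the next sample have joint densities $a_tf_0^\ell$ and $b_tf_1^\ell$ with respect to a common measure. Therefore
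$$
e_t-e_{t+1}=\mathbb E\big[\mathbb 1_{\{\mathsf T>t\}}\,G_{\delta_{t+1}}(ya_t,b_t)\big].
$$
Summing over $t$ shows that the left side of (3) equals $\min\{y,1\}-\lim_t e_t$.

For every $F\in\mathcal F_t$ we have $e_t\le y\mathbb P_0(F)+\mathbb P_1(F^c)$. The choice $F=\{\mathsf T\le t,\ D=1\}$ gives
$$
e_t\le y\alpha+\beta+\mathbb P_1(\mathsf T>t).
$$
The last term tends to zero. Since the left side of (3) is also nonnegative, (3) follows from (2). ∎

### C. From Covers to Tests

A cover may place its mass at arbitrary beliefs, and nothing in (3) says how those beliefs are reached. The next lemma shows that no such requirement is needed.

We use Blackwell's theorem for dichotomies [15], [16]. Let $(\mu_0,\mu_1)$ and $(\nu_0,\nu_1)$ be pairs of probability measures on two standard Borel spaces. Write $|\cdot|$ for total mass and $\wedge$ for the minimum of two measures. If
$$
|y\mu_0\wedge\mu_1|\le|y\nu_0\wedge\nu_1|\qquad\text{for all }y>0,\tag{4}
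$$
then there is a Markov kernel $\kappa$ with $\mu_i\kappa=\nu_i$ for $i=0,1$. After normalizing the measures and rescaling $y$, the same statement holds for finite measures with $|\mu_i|=|\nu_i|>0$.

**Lemma 3.** *Every cover $m$ with finite usages yields a test $\Delta$ with error probabilities exactly $(\alpha,\beta)$ and with $N_i^\ell(\Delta)\le U_i^\ell(m)$ for all $i$ and $\ell$.*

*Proof.* Regard $m$ as a finite measure on *states* $(\ell,a,b)$ with $a+b=1$. Put $\lambda_0=a\,m$ and $\lambda_1=b\,m$. For a measure $\lambda$ on states, let $\lambda\otimes f_i$ be the measure on state–sample pairs obtained by drawing one sample from the sensor of the state under $\mathcal H_i$. Define, on disjoint unions,
$$
\begin{aligned}
\mu_i&\triangleq\mathbf 1_{\rm start}+\lambda_i\otimes f_i&&\text{on }\{\text{start}\}\sqcup\{\text{state–sample pairs}\},\\
\nu_i&\triangleq Q_i+\lambda_i&&\text{on }\{\text{decisions}\}\sqcup\{\text{states}\},
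\end{aligned}
$$
where $\mathbf 1_{\rm start}$ is a unit point mass. Both measures have mass $1+|\lambda_i|$. By (1) and (2),
$$
|y\nu_0\wedge\nu_1|-|y\mu_0\wedge\mu_1|=\sum_\ell\int G_\ell(ya,b)\,dm_\ell-h(y)\ge0 .
$$
Thus (4) holds, and a kernel $\kappa$ exists.

The test first applies $\kappa$ to "start". Whenever $\kappa$ returns a decision, the test stops with that decision. Whenever $\kappa$ returns a state, the test samples the sensor of that state and applies $\kappa$ to the resulting state–sample pair. The kernel does not depend on the hypothesis, so this is a valid sampling procedure.

Fix $i$. After $t$ samples, the output of $\kappa$ has a sub-probability law $\omega_t+\sigma_t$, where $\omega_t$ is carried by decisions and $\sigma_t$ by states. By construction,
$$
\sum_{t\le n}(\omega_t+\sigma_t)=\Big(\mathbf 1_{\rm start}+\Big(\sum_{t<n}\sigma_t\Big)\otimes f_i\Big)\kappa .
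$$
If $\sum_{t<n}\sigma_t\le\lambda_i$, the right side is at most $\mu_i\kappa=Q_i+\lambda_i$. Induction on $n$ therefore gives
$$
\sum_t\sigma_t\le\lambda_i,\qquad \sum_t\omega_t\le Q_i .
$$
The first inequality proves the usage bounds and shows that $\mathbb E_i\mathsf T<\infty$. Hence $\sum_t\omega_t$ has mass one, and the second inequality is an equality. ∎

We summarize the two directions as follows.

**Theorem 1.** *Let $u=(u_i^\ell)$ be a finite nonnegative array. A reliable test with $N_i^\ell\le u_i^\ell$ for all $i,\ell$ exists if and only if a cover with $U_i^\ell\le u_i^\ell$ for all $i,\ell$ exists. The set of such arrays is convex. The set of such triples $(\alpha,\beta,u)$ is closed in the region $\alpha+\beta<1$.*

*Proof.* The equivalence is given by Lemmas 2 and 3. Convexity follows from the linearity of (3).

For a convergent sequence of triples, take covers on the segment $\{a+b=1\}$. Their masses are bounded, so a subsequence converges weakly. The functions $a$, $b$ and $G_\ell(ya,b)$ are continuous on the segment, and $h(y)$ is continuous in $(\alpha,\beta)$. The limit is therefore a cover with the required usages. ∎

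Thus (P1) is the problem of covering the function $h$ by rescaled copies of the sensor gains, with a linear cost and linear budgets.

Lower bounds follow by integrating (3). By Lemma 1(c), the weights $y^{-2}dy$ and $y^{-1}dy$ give Wald's classical inequalities
$$
\sum_\ell\mathcal D_i^\ell N_i^\ell(\Delta)\ge\mathrm{KL}(Q_i\|Q_{1-i}),\qquad i=0,1.\tag{5}
$$
Lemma 1(d) and the inequality $a^pb^{1-p}\le pa+(1-p)b$ give
$$
\sum_\ell H_p^\ell\big(pN_0^\ell(\Delta)+(1-p)N_1^\ell(\Delta)\big)\ge1-(1-\alpha)^p\beta^{1-p}-\alpha^p(1-\beta)^{1-p}.\tag{6}
$$

## IV. One Test for Both Hypotheses

A test designed for $\mathcal H_0$ may be arbitrarily slow under $\mathcal H_1$. Its cover can nevertheless be made cheap under $\mathcal H_1$, provided it only has to cover small values of $y$.

For $s>0$, let $\mathsf L_sm$ and $\mathsf R_sm$ be the images of $m$ under the maps
$$
(a,b)\mapsto\big(a,\min\{b,sa\}\big)\qquad\text{and}\qquad(a,b)\mapsto\big(\min\{a,b/s\},b\big),
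$$
respectively.

**Lemma 4.** *If $m$ covers $J$, then $\mathsf L_sm$ covers $J\cap(0,s]$ and $\mathsf R_sm$ covers $J\cap[s,\infty)$. Neither operation increases any usage. Moreover,*
$$
U_1^\ell(\mathsf L_sm)\le s\,U_0^\ell(m),\qquad U_0^\ell(\mathsf R_sm)\le U_1^\ell(m)/s .
$$

*Proof.* Let $y\le s$. The first map moves a point only if $b>sa$. In that case $b>sa\ge ya$, and Lemma 1(a) gives $G_\ell(ya,sa)\ge G_\ell(ya,b)$.

Let $y\ge s$. The second map moves a point only if $a>b/s$. In that case $ya>yb/s\ge b$, and Lemma 1(a) gives $G_\ell(yb/s,b)\ge G_\ell(ya,b)$.

The usage bounds follow from the definitions of the maps. ∎

Throughout this section, $\mathcal T$ denotes the set of pairs $(t_0,t_1)\in\mathbb R^2$ such that some $\Delta\in\mathbf C_2$ has $T_i(\Delta)\le t_i$ for both $i$. Bounded sample sizes imply bounded usages. By Theorem 1, $\mathcal T$ is therefore closed and convex.

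### A. The Universal Factors

**Lemma 5.** *Let $\Delta^0,\Delta^1$ be reliable tests with $T_i(\Delta^i)<\infty$, and let $s>0$. There is a reliable test $\Delta$ such that, for every sensor $\ell$,*
$$
\begin{aligned}
N_0^\ell(\Delta)&\le N_0^\ell(\Delta^0)+\min\big\{N_0^\ell(\Delta^1),\ N_1^\ell(\Delta^1)/s\big\},\\
N_1^\ell(\Delta)&\le N_1^\ell(\Delta^1)+\min\big\{N_1^\ell(\Delta^0),\ sN_0^\ell(\Delta^0)\big\}.
\end{aligned}\tag{7}
$$

*Proof.* Let $m^0,m^1$ be the covers given by Lemma 2. By Lemma 4, $\mathsf L_sm^0+\mathsf R_sm^1$ is a cover whose usages obey (7). These usages are finite, so Lemma 3 applies. ∎

Call a triple $(r_0,r_1,\rho)$ of positive real numbers *universal* if, in every instance, some $\Delta\in\mathbf C_\rho$ satisfies
$$
T_0(\Delta)\le r_0T_0^\star\qquad\text{and}\qquad T_1(\Delta)\le r_1T_1^\star .
$$

**Theorem 2.** *A triple $(r_0,r_1,\rho)$ is universal if and only if*
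$$
\frac1{r_0}+\frac1{r_1}\le1\qquad\text{and}\qquad\rho\ge2 .
$$
*If only instances without usage constraints are considered, the first condition is necessary and sufficient.*

*Proof.* Apply Lemma 5 to tests $\Delta^i\in\mathbf C_1$ for which $T_i(\Delta^i)$ approaches $T_i^\star$. Each usage of the resulting test is at most the sum of the corresponding usages of $\Delta^0$ and $\Delta^1$. The resulting test therefore lies in $\mathbf C_2$. Summing (7) over $\ell$ and using the closedness of $\mathcal T$, we obtain
$$
\big(T_0^\star+T_1^\star/s,\ \ T_1^\star+sT_0^\star\big)\in\mathcal T\qquad\text{for every }s>0.\tag{8}
$$
The condition $1/r_0+1/r_1\le1$ means that $r_0,r_1>1$ and $(r_0-1)(r_1-1)\ge1$. The choice $s=(r_1-1)T_1^\star/T_0^\star$ now proves sufficiency. Necessity is shown in Sections V-A and V-B. ∎

Without usage constraints, one test is thus within a factor 2 of the optimum of (P1) for every prior. Taking $s=1$ in (8) also shows that the smallest worst-case sample size, $\inf_\Delta\max_iT_i(\Delta)$, then lies between $\max_iT_i^\star$ and $T_0^\star+T_1^\star$.

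### B. Sensors with Bounded Log-Likelihood Ratios

For weak sensors, the two covers need to overlap only near the cut $s$. A random choice of the cut makes this overlap inexpensive.

**Theorem 3.** *If $|\log(f_1^\ell/f_0^\ell)|\le\gamma$ for every sensor, then some $\Delta\in\mathbf C_2$ satisfies $T_i(\Delta)\le(1+\gamma)T_i^\star$ for $i=0,1$.*

*Proof.* Take $\Delta^i\in\mathbf C_1$ with $T_i(\Delta^i)<\infty$, and let $m^i$ be their covers. Before applying $\mathsf L_s$, delete from $m^0$ the points with $b>e^\gamma sa$. By Lemma 1(b), these points contribute nothing to (3) for $y\le s$. Likewise, delete from $m^1$ the points with $sa>e^\gamma b$ before applying $\mathsf R_s$. The sum of the two resulting families is still a cover, and it respects the doubled budgets.

Fix $w_0,w_1>0$, and charge $w_0a+w_1b$ for a point $(a,b)$. Draw $s$ at random with
$$
\Pr(s\ge x)=\frac{w_0}{w_0+w_1x},\qquad x\ge0 .
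$$
Points of $m^0$ with $a=0$ have no charge after the operation. For a point with $a>0$ and $x=b/a$, the mean charge after the operation is
$$
a\left[w_0+\int_{xe^{-\gamma}}^{x}\frac{w_0w_1}{w_0+w_1s}\,ds\right]\le(1+\gamma)\,w_0a .
$$
The law of $1/s$ has the same form with $w_0$ and $w_1$ exchanged. Hence a point of $m^1$ has mean charge at most $(1+\gamma)w_1b$. Some value of $s$ therefore gives a total charge of at most $(1+\gamma)\sum_iw_iT_i(\Delta^i)$. By Lemma 3,
$$
\inf_{t\in\mathcal T}\,(w_0t_0+w_1t_1)\le(1+\gamma)(w_0T_0^\star+w_1T_1^\star).
$$

Since $\mathcal T\subset[0,\infty)^2$, this inequality extends to nonnegative weights by a limit. The set $\mathcal T$ is closed, convex and stable under increasing either coordinate. By the separating hyperplane theorem, it contains $(1+\gamma)(T_0^\star,T_1^\star)$. ∎

### C. A Logarithmic Excess

We can also cut the two covers at different places and fill the gap with another sensor. Fix a *reference sensor* $\ell_*\notin\Omega$ whose two distributions differ. For $\tau>0$, put
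$$
d_0\triangleq\int_{-\tau}^{\tau}G_{\ell_*}(1,e^v)\,dv,\qquad d_1\triangleq\int_{-\tau}^{\tau}G_{\ell_*}(e^v,1)\,dv .
$$
These numbers are positive and finite. By Lemma 1, $d_i$ increases to $\mathcal D_i^{\ell_*}$ as $\tau\to\infty$. It equals $\mathcal D_i^{\ell_*}$ if the LLR of the reference sensor is bounded by $\tau$. Define
$$
\Phi_i(t)\triangleq\frac{\log^+(d_it)+2\tau}{d_i}+\frac{2+\tau}{d_{1-i}} .
$$

**Theorem 4.** *In every instance that contains the reference sensor as an unconstrained sensor, some $\Delta\in\mathbf C_2$ satisfies*
$$
T_i(\Delta)\le T_i^\star+\Phi_i(T_i^\star),\qquad i=0,1.\tag{9}
$$
*More generally, let $\Delta^0,\Delta^1$ be reliable tests with $t_i\triangleq T_i(\Delta^i)<\infty$. There is a reliable test $\Delta$ such that, for $i=0,1$,*
$$
T_i(\Delta)\le t_i+\Phi_i(t_i),\qquad\sum_{\ell\ne\ell_*}\big[N_i^\ell(\Delta)-N_i^\ell(\Delta^i)\big]^+\le\frac1{d_{1-i}} .\tag{10}
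$$

*Proof.* Let $m^i$ be the cover of $\Delta^i$, and put $s_i\triangleq\min\{1,1/(d_it_i)\}$. By Lemma 4, $\mathsf L_{s_0}m^0$ covers $(0,s_0]$ and $\mathsf R_{1/s_1}m^1$ covers $[1/s_1,\infty)$.

Let $g^0$ assign to the reference sensor the points $(1,e^v)$, for $\log s_0-\tau\le v\le\tau$, with density $dv/d_0$. For $s_0\le y\le1$, this range contains $[\log y-\tau,\log y+\tau]$. By homogeneity,
$$
\frac1{d_0}\int_{\log s_0-\tau}^{\tau}G_{\ell_*}(y,e^v)\,dv\ \ge\ y\ \ge\ h(y).
$$
Thus $g^0$ covers $[s_0,1]$, and so does $\mathsf L_1g^0$.

Similarly, let $g^1$ assign to the reference sensor the points $(e^v,1)$, for $\log s_1-\tau\le v\le\tau$, with density $dv/d_1$. For $1\le y\le1/s_1$, its contribution to (3) is at least $1\ge h(y)$. Thus $\mathsf R_1g^1$ covers $[1,1/s_1]$.

The sum of these four families is a cover. Their total usages are bounded as follows.

| Family | Under $\mathcal H_0$ | Under $\mathcal H_1$ |
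|---|---|---|
| $\mathsf L_{s_0}m^0$ | $t_0$ | $s_0t_0\le1/d_0$ |
| $\mathsf R_{1/s_1}m^1$ | $s_1t_1\le1/d_1$ | $t_1$ |
| $\mathsf L_1g^0$ | $(\log(1/s_0)+2\tau)/d_0$ | $(1+\tau)/d_0$ |
| $\mathsf R_1g^1$ | $(1+\tau)/d_1$ | $(\log(1/s_1)+2\tau)/d_1$ |

The last two rows involve only the reference sensor. Lemma 3 now gives (10).

If $\Delta^0,\Delta^1\in\mathbf C_1$, the constructed test lies in $\mathbf C_2$, because $\mathsf L$ and $\mathsf R$ increase no usage. Letting $t_i\to T_i^\star$ and using the closedness of $\mathcal T$ proves (9). ∎

The bound (9) depends on the error levels, the budgets and the other sensors only through $T_i^\star$. For example, suppose that one unconstrained sensor reports the hypothesis correctly with probability $3/4$. Then we may take $\tau=\log3$ and $d_0=d_1=\frac12\log3$. Whenever $T_i^\star\le10^6$, the excess under $\mathcal H_i$ is below 34 samples.

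The second inequality in (10) shows that the two hypotheses nearly decouple. One can plan the usages separately under each hypothesis. A single test then follows both plans, with only a bounded total overuse of the constrained sensors.

## V. Examples and Tightness

An *alarm sensor of type $i$* with parameter $q\in(0,1)$ returns 1 with probability $q$ under $\mathcal H_i$, and returns 0 otherwise. Under the other hypothesis it always returns 0. This is a discrete-time version of the conclusive news sources in [17].

Sample such a sensor until the first alarm, up to a large fixed limit, and accept $\mathcal H_i$ exactly when an alarm occurs. If the sensor is unconstrained, this test shows that
$$
T_i^\star\le1/q\qquad\text{for all }\alpha,\beta>0.\tag{11}
$$

### A. Necessity of $1/r_0+1/r_1\le1$

Let $\Omega=\emptyset$ and $p,\varepsilon\in(0,1)$. Take one alarm sensor of each type, with parameters determined by
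$$
(1-q_0)^p=(1-q_1)^{1-p}=1-\varepsilon .
$$
Both sensors have $H_p^\ell=\varepsilon$. Suppose that the factors $r_0,r_1$ are attainable for all small $\alpha=\beta>0$. Combining (6) with (11) and letting $\alpha\to0$ gives
$$
\varepsilon\left(\frac{pr_0}{q_0}+\frac{(1-p)r_1}{q_1}\right)\ge1 .
$$
As $\varepsilon\to0$, we have $\varepsilon/q_0\to p$ and $\varepsilon/q_1\to1-p$. Hence $p^2r_0+(1-p)^2r_1\ge1$. At $p=r_1/(r_0+r_1)$, this is the required inequality.

### B. Necessity of Doubling the Budgets

Let $\pi_0=\pi_1=1/2$. Sensor 1 is constrained. It returns $\pm1$, and $+1$ has probability $1/4$ under $\mathcal H_0$ and $3/4$ under $\mathcal H_1$. Both of its divergences equal $\mathcal D=\frac12\log3$. Sensor 2 is an unconstrained binary symmetric sensor with divergences $\varepsilon>0$. For a large integer $n$, put
$$
k=\lceil\sqrt n\,\rceil,\qquad\alpha=\beta=2\cdot3^{-n},\qquad B^1=n+k .
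$$

Consider the test that sums the outputs of sensor 1 until the sum reaches $-n$ or $k$. At $-n$ it accepts $\mathcal H_0$. At $k$ it decides by a majority vote on $O(n)$ samples of sensor 2, with both errors at most $3^{-n}$. The implied constant depends on $\varepsilon$.

Under $\mathcal H_1$, the sum reaches $-n$ with probability at most $3^{-n}$, so the test is reliable. Its usages of sensor 1 are at most $2n$ under $\mathcal H_0$ and $2k$ under $\mathcal H_1$, so it lies in $\mathbf C_1$. Under $\mathcal H_0$, the sum reaches $k$ with probability at most $3^{-k}$. Therefore $T_0^\star\le2n+o(1)$. By symmetry, the same bound holds for $T_1^\star$.

Suppose that $(r_0,r_1,\rho)$ is universal. Averaging the two inequalities in (5) gives
$$
\mathcal D\rho(n+k)+\varepsilon(r_0+r_1)(n+o(1))\ge(1+o(1))\,2n\mathcal D .
$$
Divide by $n$, let $n\to\infty$, and then let $\varepsilon\to0$. We obtain $\rho\ge2$, which completes the proof of Theorem 2.

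### C. Necessity of the Logarithm

Suppose that the reference sensor has finite positive divergences $\mathcal D_0,\mathcal D_1$. For any $c_i>1/\mathcal D_i$, Theorem 4 with large $\tau$ gives a test with
$$
T_i(\Delta)\le T_i^\star+c_i\log^+T_i^\star+C,\qquad i=0,1.\tag{12}
$$
Here $C$ depends only on $c_0,c_1$ and the reference sensor. If its LLR is bounded, $c_i=1/\mathcal D_i$ is allowed.

**Proposition 1.** *Fix a reference sensor with $0<\mathcal D_0,\mathcal D_1<\infty$, and let $c_0,c_1,C\ge0$. Suppose that some reliable test satisfies (12) in every instance that contains this sensor and has $\Omega=\emptyset$ and $\alpha,\beta>0$. Then $c_i\ge1/\mathcal D_i$ for $i=0,1$.*

*Proof.* See Appendix. ∎

The logarithm is the cost of uniformity over the other sensors. It does not conflict with the bounded remainders of asymptotic theories in which all sensors are fixed and regular.

### D. The Finite Horizon

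The results of Section IV concern the infinite horizon. If both the test and the benchmarks must obey $\mathsf T\le N$, as in the finite-horizon problem of [2], no universal factor exists.

To see this, take one alarm sensor of each type with $q=1/2$, and let $\alpha=\beta=2^{-N}$. Both benchmarks are at most 2.

Consider any reliable test with $\mathsf T\le N$. Given its seed, let $j$ and $k$ be the numbers of samples of types 0 and 1 along the path with no alarm. This path has probabilities $2^{-j}$ and $2^{-k}$ under the two hypotheses, and its decision is wrong under one of them. Averaging over the seed gives $\mathbb E\,2^{-\max\{j,k\}}\le2^{1-N}$.

By Markov's inequality, with probability at least $1/2$ we have $\max\{j,k\}\ge N-1$, and hence $\min\{j,k\}\le1$. It follows that $\mathbb E_0\mathsf T+\mathbb E_1\mathsf T\ge(N-1)/4$, which is unbounded in $N$.

## VI. More Than Two Hypotheses

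Now let there be $M\ge3$ simple hypotheses $\mathcal H_1,\dots,\mathcal H_M$ and no usage constraints. Call a test reliable if $\mathbb P_i(D\ne i)\le\alpha$ for every $i$, and define $T_i^\star$ as before. The best universal factor is
$$
\Gamma_M(\alpha)\triangleq\sup\ \inf_{\Delta\text{ reliable}}\ \max_i\frac{T_i(\Delta)}{T_i^\star}.
$$
The supremum runs over all finite sensor systems in which every $T_i^\star$ is finite.

For $\alpha\le1/2$, each benchmark is at least $1/4$. Indeed, the success probabilities of any three hypotheses sum to at least $3/2$. They also sum to at most $1+2\Pr(\mathsf T\ge1)$, and this last probability does not depend on the hypothesis.

**Theorem 5.** *There are absolute constants $c,C>0$ such that, for all $M\ge3$ and $0<\alpha<1/2$,*
$$
c\left(M+\log\frac1{1-2\alpha}\right)\le\Gamma_M(\alpha)\le C\left(M+\log\frac1{1-2\alpha}\right).
$$
*Moreover, $\Gamma_M(1/2)=\infty$, even if only systems with a single sensor are considered.*

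*Proof.* See Appendix. ∎

The term $M$ is the cost of searching for a useful sensor. The logarithmic term arises when two hypotheses are hard to separate. A test that nearly guesses between them has spent almost all of its error allowance. It must then separate this pair from a third hypothesis with very high confidence. This cannot happen with two hypotheses, where Theorem 2 holds at every error level.

## VII. Conclusions

For two simple hypotheses, randomized infinite-horizon testing with online sensor selection is exactly a covering problem. Cutting and joining covers gives sharp substitutes for the Wald–Wolfowitz theorem. With doubled budgets, one test is always within a factor 2 of both optima. It is within an additive logarithm of them when an informative sensor is unconstrained.

Several questions remain open. The exact factor for LLRs bounded by $\gamma$ is not determined here, and neither are the constants in Theorem 5. It would also be useful to know whether doubling a hard deadline restores the factor 2.

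## Appendix

### Proof of Lemma 1

We omit the sensor index.

(a) The operation leaves $\min\{a,b\}$ unchanged and does not increase the integral in (1). Lowering the larger argument all the way gives the stated bound.

(b) If $b\ge e^\gamma a$, then $bf_1\ge af_0$, and both terms in (1) equal $a$. The other case is symmetric.

(c) Put $\varphi(v)=\min\{1,e^v\}$ and $l=\log(f_1/f_0)$. Under $\mathcal H_0$, the variable $l$ takes values in $[-\infty,\infty)$, and
$$
G(1,e^v)=\mathbb E_0[\varphi(v)-\varphi(v+l)] .
$$
The function $\varphi$ is nondecreasing, with limits 0 and 1. Hence, for fixed $l$, the bracket does not change sign in $v$, and its integral over $v$ is $-l$. Since $\mathbb E_0l^+\le\mathbb E_0e^l\le1$, we may apply Tonelli's theorem to the two signs separately. The result is $\mathbb E_0[-l]=\mathcal D_0$. The second identity is symmetric.

(d) Splitting the integral at $y=b/a$ gives
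$$
p(1-p)\int_0^\infty\min\{ya,b\}\,y^{-1-p}\,dy=a^pb^{1-p}.
$$
This also holds when $ab=0$. Apply it to both terms of (1). ∎

### Proof of Proposition 1

Add to the reference sensor two alarm sensors $A_0,A_1$ of types 0 and 1, both with $q=1/n$. Put $R_i=c_i\log n+C$. By (11) and (12), for every small $\alpha=\beta>0$ there is a reliable test with $T_i\le n+R_i$. The closedness in Theorem 1 gives a cover $m$ for $\alpha=\beta=0$ with
$$
\sum_\ell U_i^\ell(m)\le n+R_i,\qquad i=0,1.\tag{13}
$$
For this cover, $h(y)=\min\{y,1\}$.

Let $y\to\infty$ in (3). For the reference sensor and for $A_0$, the law under $\mathcal H_1$ is absolutely continuous with respect to the law under $\mathcal H_0$. Their gains $G_\ell(ya,b)$ therefore tend to zero, and they are dominated by $b$. The gain of $A_1$ is at most $b/n$ by Lemma 1(a). Hence $U_1^{A_1}\ge n$. Dividing (3) by $y$ and letting $y\to0$ shows in the same way that $U_0^{A_0}\ge n$. By (13),
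$$
U_0^{A_1}\le R_0,\qquad U_1^{A_0}\le R_1,\qquad U_1^{\ell_*}\le R_1 .
$$

For $y\ge1$, Lemma 1(a) and (3) now give
$$
1\le\frac{yR_0}{n}+\frac{R_1}{n}+\int G_{\ell_*}(ya,b)\,dm_{\ell_*} .
$$
Integrate against $dy/y$ over $[1,Y]$, where $Y=n/\log n$. By Lemma 1(c), $\int_0^\infty G_{\ell_*}(ya,b)\,dy/y\le b\,\mathcal D_1$. Therefore
$$
\log Y\le\frac{YR_0}{n}+\frac{R_1\log Y}{n}+\mathcal D_1R_1 .
$$
The first two terms on the right are bounded as $n\to\infty$. Dividing by $\log n$ yields $c_1\mathcal D_1\ge1$. Exchanging the hypotheses gives $c_0\mathcal D_0\ge1$. ∎

### Proof of Theorem 5

Put $\eta=1-2\alpha$. Since $\Gamma_M(\alpha)\ge1$, it suffices to prove the two lower bounds separately, for large $M$ and for small $\eta$.

**The linear lower bound.** Let sensor $\ell$ report without error whether $\mathcal H_\ell$ is true. Querying sensor $i$ first shows that $T_i^\star\le1$.

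For a fixed seed, any test follows a single path until it receives a positive report. It can therefore stop correctly within $n$ samples under at most $n+1$ hypotheses. Under the uniform prior, a reliable test thus has $\Pr(\mathsf T>n)\ge1/2-(n+1)/M$. Summing over $n+1\le M/4$ gives $\max_iT_i(\Delta)\ge\lfloor M/4\rfloor/4$.

**The logarithmic lower bound.** Let $1/3\le\alpha\le1/2$. Take $\varepsilon=\eta$ if $\alpha<1/2$, and take any $\varepsilon\in(0,1)$ if $\alpha=1/2$. There is one sensor.

Under $\mathcal H_i$ with $i\le3$, it returns a label naming $\mathcal H_i$ with probability $\varepsilon$. Otherwise it returns a sign. The sign is $+1$ with probability $3/4$ for $i=1,2$, and with probability $1/4$ for $i=3$. Under $\mathcal H_i$ with $i>3$, it always returns the label.

Consider two tests, each of which stops and accepts a label as soon as it sees one.

- The first also stops when the sum of the signs reaches $+1$, and then chooses $\mathcal H_1$ or $\mathcal H_2$ by a fair coin. Its error is at most $(1-\varepsilon)/2\le\alpha$ under $\mathcal H_1,\mathcal H_2$, and at most $1/3$ under $\mathcal H_3$.
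- The second also stops when the sum reaches $-1$, and then chooses $\mathcal H_3$. Its errors are at most $1/3$.

Both tests are reliable. A simple random walk with drift $1/2$ advances one level in mean time 2. Hence $T_i^\star\le2$ for all $i$.

Now let a reliable test have $t=\max_iT_i(\Delta)<\infty$. Under each of the first three hypotheses, it sees a label with probability at most $\varepsilon t$. On paths without a label, $\mathbb P_1$ and $\mathbb P_2$ agree. Thus $\mathbb P_1(D=2)\ge1/2-\varepsilon t$. Since $\mathbb P_1(D=1)\ge1/2$, we get $\mathbb P_1(D=3)\le\varepsilon t$.

On paths without a label and of length at most $4t$, the likelihood ratio of $\mathcal H_3$ to $\mathcal H_1$ is at most $3^{4t}$. By Markov's inequality,
$$
\frac12\le\mathbb P_3(D=3)\le\frac14+\varepsilon t+3^{4t}\varepsilon t\le\frac14+2\varepsilon e^{6t}.
$$
Consequently $\Gamma_M(\alpha)\ge\frac1{12}\log\frac1{8\varepsilon}$. This proves the logarithmic lower bound. Letting $\varepsilon\to0$ proves $\Gamma_M(1/2)=\infty$.

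**The upper bound.** Let $0<\alpha<1/2$. Choose reliable tests $\Delta^i$ with $1/4\le t_i\triangleq T_i(\Delta^i)\le2T_i^\star$. All runs below use fresh samples and fresh seeds. The true hypothesis is $\mathcal H_\theta$, and all implied constants are absolute.

*Step 1: tests for pairs.* Fix $i\ne j$. If every decision other than $i$ is read as $j$, then $\Delta^i$ tests $\mathcal H_i$ against $\mathcal H_j$ with both errors at most $\alpha$. The same holds for $\Delta^j$ with the roles exchanged. By Theorem 2, some test of this pair has both errors at most $\alpha$ and expected sample sizes at most $2t_i$ and $2t_j$.

Let $\Delta^{ij}$ take the majority of three runs of that test. If $\theta\in\{i,j\}$, its expected sample size is at most $6t_\theta$, and its error is at most
$$
3\alpha^2-2\alpha^3=\alpha-\alpha(1-\alpha)\eta\le\alpha-\alpha\eta/2.\tag{14}
$$
Under other hypotheses it need not stop.

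*Step 2: a slow test that always stops.* For each $i$, repeat $\Delta^i$ and keep a score. The score rises by one when a run decides $i$ and falls by one otherwise. Give samples to these $M$ streams in rotation, and carry out immediately any run that needs no sample. Accept the first stream whose score reaches
$$
k\triangleq1+\big\lceil\eta^{-1}\log(8M/\eta)\big\rceil\le10M\eta^{-2},
$$
breaking ties arbitrarily. Call this test $W$.

A stream $i\ne\theta$ ever reaches $k$ with probability at most
$$
\left(\frac{\alpha}{1-\alpha}\right)^k\le2\alpha e^{-\eta(k-1)}\le\frac{\alpha\eta}{4M}.
$$
The score of stream $\theta$ has drift at least $\eta$. By Wald's identity, this stream needs at most $kt_\theta/\eta$ samples on average. Hence
$$
\mathbb P_\theta(W\text{ errs})\le\alpha\eta/4,\qquad T_\theta(W)\le10M^2\eta^{-3}t_\theta.\tag{15}
$$

*Step 3: checks of bounded length.* Let $i'\ne i$ be a most likely wrong decision of $\Delta^i$ under $\mathcal H_i$, and put $S_i=\{i,i'\}$. Under $\mathcal H_i$, every decision outside $S_i$ has probability at most $1/4$.

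A *check of $i$* consists of $n=640$ runs of $\Delta^i$. It is abandoned, and fails, if it would need more than $20nt_i$ samples. Otherwise it passes exactly when every $j\notin S_i$ was decided fewer than $3n/8$ times.

Under $\mathcal H_i$, the check is abandoned with probability at most $1/20$. By Chebyshev's inequality, a decision $j\notin S_i$ of probability $q_j$ occurs at least $3n/8$ times with probability at most $64q_j/n$. These bounds sum to at most $1/20$. So the check passes with probability at least $0.9$.

If $\theta\notin S_i$, a pass requires more than 400 wrong decisions. Let $Z\sim\mathrm{Bin}(640,\alpha)$. By Hoeffding's inequality, the pass probability is at most
$$
\Pr(Z>400)\le\frac{\mathbb E[Z;\,Z>400]}{400}\le\frac{8\alpha}5\Pr\big(\mathrm{Bin}(639,\tfrac12)\ge400\big)\le\frac\alpha8 .\tag{16}
$$

*Step 4: finding a pair.* We use median elimination [18]. Given at most $M$ coins of unknown biases, this algorithm makes $O(M)$ tosses. With probability at least $0.9$, it returns a coin whose bias is within $0.1$ of the largest.

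Put $L\triangleq13+\lceil3\log_2(M/\eta)\rceil$. In phase $r=0,1,2,\dots$, apply median elimination to the checks of those $i$ with $t_i\le2^r$. Skip the phase if there are none. If $i$ is returned for the $s$-th time, perform $L+s$ further checks of $i$. If at least half of them pass, output $S_i$. Otherwise go to the next phase.

An index returned for the $s$-th time in phase $r$ has $t_i\le2^{r-s+1}$, so $st_i\le2^r$. Phase $r$ therefore uses $O((M+L)2^r)$ samples.

Let $r_\theta$ be the first phase in which $\theta$ takes part. Then $2^{r_\theta}\le4t_\theta$. In each phase $r\ge r_\theta$, with conditional probability at least $0.9$, the returned check has pass probability at least $0.8$. Such a check is confirmed with probability at least $1-e^{-0.18L}>0.9$. Each of these phases thus produces an output with conditional probability greater than $3/4$. Summing a geometric series shows that this step uses $O((M+L)t_\theta)$ samples on average.

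If $\theta\notin S_i$, then (16) bounds the probability that the $s$-th confirmation of $i$ succeeds by
$$
2^{L+s}(\alpha/8)^{(L+s)/2}\le2\alpha\,2^{-L-s}.
$$
A union bound over $i$ and $s$ gives
$$
\mathbb P_\theta(\text{the output pair misses }\theta)\le2\alpha M2^{-L}\le\frac{\alpha\eta^3}{4M^2}.\tag{17}
$$

*Step 5: the final test.* Once the pair $\{i,i'\}$ has been found, give samples alternately to $\Delta^{ii'}$ and $W$. Adopt the first decision. This test stops almost surely, because $W$ does. By (14), (15) and (17), its error probability is at most
$$
(\alpha-\alpha\eta/2)+\alpha\eta/4+\alpha\eta/4=\alpha .
$$
Given that the pair contains $\theta$, the alternation uses at most $12t_\theta$ samples on average. Given that it does not, the alternation uses at most $2T_\theta(W)$ samples on average. By (15) and (17), the second case contributes $O(t_\theta)$.

The total expected sample size is therefore $O((M+L)t_\theta)=O\big((M+\log(1/\eta))\,T_\theta^\star\big)$ for every $\theta$. ∎
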